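# Mirror-image runs give a short proof of the bias in choice titration experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a choice titration experiment, one reward is adjusted in response to a subject's choices, and its long-run average is taken to be worth as much as a fixed standard. Steele-Feldman and Anderson (2013) proved that curvature of the utility function biases this average for a broad class of learning models. We give a shorter proof of their theorems, with the same hypotheses and conclusions. It compares a direct run upward across the equivalence point with the direct run back. The two runs are mirror images, and each upward step is at least as likely as its image. One identity and one inequality replace the auxiliary proposition, the induction, and the separate cases of the original proof. The same argument covers symmetric geometric adjustments, and gives a sharp lower bound on the bias when the equivalence point falls between the available reward values.

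## Introduction

A pigeon that prefers four pellets to two will change its mind if the four pellets are delayed long enough. To find the delay at which this happens, an experimenter can lengthen the wait whenever the bird favors the larger reward and shorten it whenever the bird favors the smaller one. The average delay is then reported as the point at which the rewards are equally valuable. Such titration procedures are widely used, but they can miss the correct value even when both options offer the same kind of reward (Bateson & Kacelnik, 1995; Mazur, 1984).

Bateson and Kacelnik (1995) suggested that the adjusted value strays further on the side where it is pushed back less strongly. Steele-Feldman and Anderson (2013; see also Steele-Feldman, 2006) turned this suggestion into three theorems about a Markov birth-death process. Their proof, the only one we know, works outward from the equivalence point. It shows by induction that each value above that point is more probable than the value equally far below it. Similar processes occur in the up-and-down designs of bioassay (Dixon & Mood, 1948; Tsutakawa, 1967). In that setting Durham and Flournoy (1994) located the stationary mode, and Oron (2007) studied the bias of estimators based on averaging.

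Here we compare the two values directly, by running from one to the other. Reversing the run in time gives the same path as reflecting it about the equivalence point. Time reversal expresses the ratio of the two stationary probabilities as a product, and reflection shows that no factor is below one. The product formula along a path is classical, and underlies Kolmogorov's criterion for reversibility (Kelly, 1979, Section 1.5). The model, the pairing of opposite values, the use of the midpoint inequality, and the logarithmic treatment of ratio-based choice all come from Steele-Feldman and Anderson. Our contribution is the shorter argument connecting them.

The next two sections define the learning models and the procedure and state the theorems. The Discussion compares the two proofs, and the Appendix contains the complete arguments.

# Reinforcement Learning Models

## Modeling Framework

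We use the framework of Steele-Feldman and Anderson (2013). A subject chooses repeatedly between a *standard option*, whose reward is fixed, and an *adjusting option*, whose reward varies along one *titrating dimension*.

### Utility functions

The standard reward has utility $u_S$. The utility function (UF) assigns utility $U(x)\ge 0$ to the adjusting reward when the titrating dimension has value $x\in[0,\infty)$. The dimension is *attractive* if $U$ is strictly increasing, as with amount, and *unattractive* if $U$ is strictly decreasing, as with delay.[1] In both cases $U(x)>0$ for $x>0$.

### Estimators

The theorems concern the last sample estimator (LSE), under which the subject values each option at the utility of its most recent reward.

### Choice functions

An option valued at $y$ is chosen over one valued at $z$ with probability $C(y,z)$. Throughout, this choice function (CF) is *proper*: it increases strictly in $y$, decreases strictly in $z$, and satisfies $C(y,z)+C(z,y)=1$. It is *difference-based* if it depends only on $y-z$, and *ratio-based* if it depends only on $y/z$. Both kinds have the form

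$$C(y,z)=G\big(v(y)-v(z)\big), \qquad (1)$$

where $v(y)=y$ in the first case and $v(y)=\log y$ in the second. The function $G$ is strictly increasing with $G(0)=1/2$, and $0<G(t)<1$ for all real $t$.

A ratio-based CF may have to evaluate a reward of zero utility. We then put $\log 0=-\infty$ and $G(+\infty)=C(u_S,0)$. Because $C$ is proper, $G$ remains strictly increasing.

# Analyzing Titration Experiments

### Mazur's Titration Procedure

Each block of the procedure (Mazur, 1984) has forced trials, which expose the subject to both options, followed by two choice trials. Two choices of the standard make the adjusting reward better in the next block, two choices of the adjusting option make it worse, and a split leaves it alone. Under *arithmetic adjustments* each change has size $\delta>0$, and no decrease is made from zero. The value $\tau(N)$ used in block $N$ therefore moves among the *states* $0,\delta,2\delta,\ldots$, starting from some fixed state.

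### Titration bias

The *utility equivalence point* $\tilde\tau$ is defined by $U(\tilde\tau)=u_S$, and the *titration bias* is

$$\Delta=\lim_{N\to\infty}E(\tau(N))-\tilde\tau .$$

Except in Theorem A.4, we take $\tilde\tau$ to be a positive state. Steele-Feldman and Anderson assume this implicitly when they sum over $i=1,\ldots,\tilde\tau/\delta$.

### Analytic Results

Let $g(x)$ be the advantage, on the scale $v$, of the option whose selection raises $x$:

$$g(x)=\begin{cases} v(u_S)-v(U(x)) & \text{for an attractive dimension,}\\ v(U(x))-v(u_S) & \text{for an unattractive dimension.}\end{cases} \qquad (2)$$

Thus $g$ is strictly decreasing and $g(\tilde\tau)=0$. It is finite, except that $g(0)$ may be $+\infty$.

After the forced trials, a subject using the LSE holds the current utilities of both options, so its two choices are independent with the same probabilities. Hence $\tau(N)$ is a birth-death process, which steps up and down from $x$ with probabilities

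$$\theta^+(x)=G(g(x))^2,\qquad \theta^-(x)=G(-g(x))^2, \qquad (3)$$

except that $\theta^-(0)=0$. Its stationary distribution $\beta$ is positive and satisfies

$$\beta(x)\,\theta^+(x)=\beta(x+\delta)\,\theta^-(x+\delta), \qquad (4)$$

$$\lim_{N\to\infty}E(\tau(N))=\sum_x x\,\beta(x). \qquad (5)$$

These textbook facts are also the starting point of the original proof. We verify them in the Appendix for completeness.

Write $x^*=2\tilde\tau-x$ for the *mirror image* of a state $x\le 2\tilde\tau$. Grouping each state with its image gives

$$\Delta=\sum_{x<\tilde\tau}(\tilde\tau-x)\big(\beta(x^*)-\beta(x)\big)+\sum_{x>2\tilde\tau}(x-\tilde\tau)\,\beta(x). \qquad (6)$$

As in Steele-Feldman and Anderson (2013, Eq. 19), the first sum is the *robust* bias and the second is the *residual* bias. The residual bias is always positive. Their three theorems, whose numbering we retain, determine the sign of the robust bias.

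<u>Theorem A.1</u>: Let the titrating dimension be attractive. If the CF is difference-based and the UF is strictly concave, or the CF is ratio-based and the UF is strictly log-concave, then the robust bias is positive.

<u>Theorem A.2</u>: Let the titrating dimension be unattractive. If the CF is difference-based and the UF is strictly convex, or the CF is ratio-based and the UF is strictly log-convex, then the robust bias is positive.

<u>Theorem A.3</u>: Let the titrating dimension be of either kind. If the CF is difference-based and the UF is affine, or the CF is ratio-based and the UF is log-affine, then the robust bias is zero.

Table 1 illustrates the proof. No entry in the first row is smaller than the entry beneath it. By Eq. (4), the product of the first row divided by the product of the second is $\beta(4)/\beta(0)$, which here equals 4.

| Run | Step 1 | Step 2 | Step 3 | Step 4 |
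|---|---|---|---|---|
| $0\to1\to2\to3\to4$ | $1$ | $(2/3)^2$ | $(1/2)^2$ | $(2/5)^2$ |
| $4\to3\to2\to1\to0$ | $(2/3)^2$ | $(3/5)^2$ | $(1/2)^2$ | $(1/3)^2$ |

**Table 1.** Step probabilities along two mirror-image runs, for $U(x)=x$, $C(y,z)=y/(y+z)$, $\delta=1$, and $\tilde\tau=2$.

The runs do not need a state at their center, so the argument also applies when the experimenter's steps miss the equivalence point.

<u>Theorem A.4</u>: Let the CF and UF be as in any of Theorems A.1–A.3, and let $\tilde\tau$ be any positive number. Then $\Delta>-\delta/2$, and the constant $1/2$ cannot be reduced.

### Geometric Adjustments

Symmetric geometric adjustments (Lea, 1976) multiply or divide the current value by $\delta\in(0,1)$. Following Steele-Feldman and Anderson, we start at $\tilde\tau>0$, so the states are $\tilde\tau\delta^{i}$ for all integers $i$. The mirror image of $x$ is now $\tilde\tau^2/x$. Every state has an image, so the whole bias is robust. A UF is *strictly GA-concave* if $U(\sqrt{xy})>(U(x)+U(y))/2$ for all distinct $x,y>0$, and *strictly GA-convex* if the reverse strict inequality holds.

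<u>Theorems G.1 and G.2</u>: Let the adjustments be symmetric geometric and the CF be difference-based. If the dimension is attractive and the UF is strictly GA-concave, or the dimension is unattractive and the UF is strictly GA-convex, then $0<\Delta\le+\infty$.[2]

## Discussion

Steele-Feldman and Anderson first prove an auxiliary proposition with three hypotheses on the step probabilities, using an induction with a separate base case (their Eqs. 20–26). They then check those hypotheses for attractive and unattractive dimensions, appeal to a second version of the induction for affine utilities (their Eqs. 27–32), and transfer the results to ratio-based CFs. The proof below replaces these steps with Eqs. (7) and (8).

Both proofs rest on the balance equations, and unwinding their recursion would produce the factors of Eq. (7) in another order. The saving comes from where the comparison starts. Working outward from the center makes it necessary to track steps at the center, steps away from it, and steps toward it. A run across the center treats all three alike, and their three hypotheses become the cases $y=\tilde\tau$, $y>\tilde\tau$, and $y<\tilde\tau$ of one comparison between $\theta^+(y)$ and $\theta^-(y^*)$. Since Eq. (7) is an identity, the affine case needs no further argument.

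Like the original theorems, these results require the LSE. With longer memories the titrated value alone is no longer a Markov chain, and we make no claim about the models that Steele-Feldman and Anderson examined by simulation.

# Appendix

## Arithmetic Adjustments

<u>Proof of Theorems A.1–A.3:</u> Fix a state $x<\tilde\tau$. Multiply Eq. (4) over the steps from $x$ to $x^*$ and cancel the intermediate values of $\beta$. The upward steps leave from the states $y$ in $[x,x^*)$. The downward steps leave from the states in $(x,x^*]$, which are exactly their images $y^*$. Hence

$$\frac{\beta(x^*)}{\beta(x)}=\prod_{x\le y<x^*}\frac{\theta^+(y)}{\theta^-(y^*)}=\prod_{x\le y<x^*}\left(\frac{G(g(y))}{G(-g(y^*))}\right)^{2}. \qquad (7)$$

By Eq. (2), the hypotheses of Theorems A.1 and A.2 make $g$ strictly convex, so

$$g(y)+g(y^*)>2g(\tilde\tau)=0\qquad\text{for } y\ne\tilde\tau. \qquad (8)$$

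(This is immediate if $g(y)=+\infty$.) Since $G$ is strictly increasing, every factor of Eq. (7) with $y\neq\tilde\tau$, including the one with $y=x$, exceeds 1. The factor with $y=\tilde\tau$ equals 1. Thus $\beta(x^*)>\beta(x)$, and the first sum in Eq. (6) is positive.

In Theorem A.3, $g$ is affine, so Eq. (8) becomes an equality. Every factor is then 1, and the first sum is zero. ∎

*The stationary distribution*

We now verify Eqs. (4) and (5), without assuming that $\tilde\tau$ is a state. Eq. (4) defines positive weights $\beta(x)$ up to a common factor. The ratio of successive weights, $\theta^+(x)/\theta^-(x+\delta)$, decreases with $x$ and is below 1 once $x\ge\tilde\tau$. The weights therefore have a geometrically bounded tail, and can be normalized to a distribution with finite mean. This distribution is stationary because Eq. (4) balances the flow between each pair of neighboring states.

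The chain is irreducible, and it is aperiodic because a split choice is possible at every positive state. If an irreducible, aperiodic chain on a countable set has a stationary distribution $\beta$, then $\Pr(\tau(N)=x)\to\beta(x)$ for every $x$ (Norris, 1997, Theorem 1.8.3). For the initial state $x_0$, stationarity gives $\beta(x_0)\Pr(\tau(N)=x)\le\beta(x)$. Eq. (5) follows by dominated convergence.

*Equivalence points between states*

<u>Proof of Theorem A.4:</u> Let $c$ be the largest multiple of $\delta/2$ not exceeding $\tilde\tau$, and redefine $x^*=2c-x$. This map reverses the states in $[0,2c]$, so Eq. (7) holds for each state $x<c$. Since $g$ is convex and decreasing, $g(y)+g(y^*)\ge 2g(c)\ge0$, and thus $\beta(x^*)\ge\beta(x)$. Grouping terms as in Eq. (6), with $c$ in place of $\tilde\tau$, gives

$$\sum_x x\,\beta(x)>c>\tilde\tau-\delta/2 .$$

For sharpness, take $\delta=1$, $U(x)=\sqrt{x}$, $\tilde\tau\in(0,1)$, and the difference-based Boltzmann CF, $G(t)=1/(1+e^{-t/\gamma})$. As $\gamma\to0$, we have $\beta(1)/\beta(0)\to1$, while all later ratios $\beta(x+1)/\beta(x)$ are at most $\theta^+(1)/\theta^-(2)\to0$. The stationary mean therefore tends to $1/2$, and $\Delta\to 1/2-\tilde\tau$. This limit approaches $-1/2$ as $\tilde\tau\to1$. ∎

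## Symmetric Geometric Adjustments

Eq. (4) now holds with $x/\delta$ in place of $x+\delta$. The ratio of successive weights still decreases with $x$. It is above 1 at $x=\tilde\tau\delta$ and below 1 at $x=\tilde\tau$, so both tails are summable and $\beta$ exists. Eq. (5) follows as before if its right side is finite, and from Fatou's lemma otherwise.

<u>Proof of Theorems G.1 and G.2:</u> The map $x^*=\tilde\tau^2/x$ reverses the states, so Eq. (7) holds. Since $\sqrt{yy^*}=\tilde\tau$, either hypothesis gives Eq. (8). Hence $\beta(x^*)>\beta(x)$ for every state $x<\tilde\tau$. Also $x^*-\tilde\tau=(\tilde\tau/x)(\tilde\tau-x)>\tilde\tau-x$, so every term of

$$\Delta=\sum_{x<\tilde\tau}\Big[(x^*-\tilde\tau)\,\beta(x^*)-(\tilde\tau-x)\,\beta(x)\Big]$$

is positive. ∎

---

[1] A monotone UF with the strict curvature required in Theorems A.1 and A.2 is automatically strictly monotone. In Theorem A.3, strictness excludes only a constant UF, which has no unique equivalence point.

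[2] The printed statement of Theorem G.2 in Steele-Feldman and Anderson (2013) says "attractive". It is modeled on Theorem A.2, and "unattractive" is evidently intended, since the literal statement is false. Take $\delta=1/2$, $\tilde\tau=1$, $U(x)=x^k$, and the Boltzmann CF with $\gamma=2$. As $k\to\infty$, the total contribution of the states above 1 to $\Delta/\beta(1)$ tends to $1/4$. That of the state $1/2$ alone tends to $-(1+e^{-1/2})^2/8<-1/4$, so $\Delta<0$ for large $k$.

# References

Bateson, M., & Kacelnik, A. (1995). Accuracy of memory for amount in the foraging starling, *Sturnus vulgaris*. *Animal Behaviour, 50*, 431–443.

Dixon, W. J., & Mood, A. M. (1948). A method for obtaining and analyzing sensitivity data. *Journal of the American Statistical Association, 43*, 109–126.

Durham, S. D., & Flournoy, N. (1994). Random walks for quantile estimation. In *Statistical Decision Theory and Related Topics V* (pp. 467–476). Springer.

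Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Lea, S. E. G. (1976). Titration of schedule parameters by pigeons. *Journal of the Experimental Analysis of Behavior, 25*, 43–54.

Mazur, J. E. (1984). Tests of an equivalence rule for fixed and variable reinforcer delays. *Journal of Experimental Psychology: Animal Behavior Processes, 10*, 426–436.

Norris, J. R. (1997). *Markov Chains*. Cambridge University Press.

Oron, A. P. (2007). *Up-and-Down and the Percentile-Finding Problem*. Doctoral dissertation, University of Washington. arXiv:0808.3004.

Steele-Feldman, A. M. (2006). *Learning and Animal Behavior: Exploring the Dynamics of Simple Models*. Master's thesis, University of Washington.

Steele-Feldman, A., & Anderson, J. J. (2013). Simple learning models can illuminate biased results from choice titration experiments. arXiv:1306.3535.

Tsutakawa, R. K. (1967). Random walk design in bio-assay. *Journal of the American Statistical Association, 62*, 842–856.
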